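\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\title{A Short Proof of Probabilistic Gathering in Continuous Time\\ for Agents with Simple Sensors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider $n$ agents in the plane that draw uniformly random headings at integer times, sense continuously, and advance at unit speed whenever no agent farther than $\delta>0$ is behind them. Barel, Dag\`es, Manor and Bruckstein proved that these agents gather in a disc of radius $\delta$ in finite expected time. We give a short, self-contained proof. It rests on the fact that bearings change slowly at distance $\delta$ or more, so that one good heading brings an agent closer to all distant agents at once, whatever their own headings are. For initial diameter $D$ and $\delta\le 2n$, the expected gathering time is at most $3n\lceil 2n^2D/\delta\rceil$. The earlier upper bound grows at least like $n^5D/\delta$.
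\end{abstract}

\section{Introduction}

The subject of this paper is a gathering rule that uses one bit of sensory input. The agents are anonymous points in the plane, without memory, communication or a shared coordinate system. Each of them turns to a random direction once per unit of time, and walks forward whenever it sees nobody behind it.

Gathering has been proved under many restrictions on sensing, among them limited visibility \cite{ando} and bearing-only measurements \cite{gordon,bellaiche}; see \cite{survey} for a survey. The rule above is due to Barel, Dag\`es, Manor and Bruckstein \cite{bdmb}. They examined a version with unit jumps by simulation, and we do not treat that version. Their theorem concerns continuous sensing and motion, with a sensor that is blind up to a distance $\delta>0$. It states that the agents gather in a region of radius $\delta$ in finite expected time.

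Their proof is the only one we know of. It follows the agent at the sharpest corner of the convex hull. A case analysis of the first contact between its sensing area and a dilating wedge shows that this agent travels a certain distance. A second agent is then required to stand still, and the probability of this is estimated separately in two regions. Finally, the decrease of the distance between the two is minimized over three variables and charged to a Lyapunov function summed over all pairs.

We replace the contact analysis, the stationary agent and the minimization by one estimate on how fast a bearing can turn. It shows that an agent whose heading has the swarm well in front of it keeps moving, and also that this agent approaches \emph{every} agent farther than $\delta$. Gathering is therefore complete as soon as any one agent has drawn a fixed number of such headings, and it only remains to count them. The resulting bound is never larger than that of \cite{bdmb}, and it lowers the power of $n$ from five to three.

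Two ingredients come from \cite{bdmb}. One is the monotonicity of distances, which we prove again as Lemma~\ref{lem:monotone}. The other is the idea of combining the speed limit with a heading close to the bisector of a hull corner. Summing over all corners of the hull is familiar from deterministic gathering \cite{bellaiche,li}, and our final count is the usual argument for Wald's identity \cite{wald}. The proof of convergence assumes no result from these papers.

\section{Continuous-time dynamics}

Fix $n\ge2$ and $\delta>0$. Agent $i$ has position $p_i(t)\in\mathbb{R}^2$, and its heading is a unit vector $u_i(t)$. At each time $k=0,1,2,\dots$ the headings are drawn uniformly, independently of each other and of the history up to time $k$. They are kept during $[k,k+1)$, which we call \emph{interval $k$}. Write $d_{ij}=\|p_j-p_i\|$ and, when $p_j\ne p_i$, let $\theta_{ij}\in[0,\pi]$ be the angle between $u_i$ and $p_j-p_i$. The motion law of \cite{bdmb} is
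\begin{equation}\label{eq:law}
\dot p_i=s_iu_i,\qquad
s_i=\begin{cases}
0,&\text{if some $j$ has $d_{ij}>\delta$ and $\theta_{ij}\ge\pi/2$,}\\
1,&\text{otherwise.}
\end{cases}
\end{equation}

This law is discontinuous at the boundary of the sensing area, and our proof does not depend on what happens there. We use only that the paths are Lipschitz and that, for almost every $t$, we have $\dot p_i=s_iu_i$ with $0\le s_i\le1$ and
\begin{itemize}
\item[(a)] $s_i=0$ if some $j$ has $d_{ij}>\delta$ and $\theta_{ij}>\pi/2$;
\item[(b)] $s_i=1$ if every $j$ with $d_{ij}\ge\delta$ has $\theta_{ij}<\pi/2$.
\end{itemize}
This is what we mean by moving according to \eqref{eq:law}. It covers solutions in the sense of right derivatives, as in \cite{bdmb}. Since the conditions in (a) and (b) are open, it also covers Filippov solutions \cite{cortes}, which allow sliding along the boundary.

Write $x_+=\max\{x,0\}$, and call $e_{ij}=(d_{ij}-\delta)_+$ the \emph{excess} of the pair $i,j$.

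\begin{lemma}\label{lem:monotone}
The excess $e_{ij}$ is non-increasing, and $\dot e_{ij}\le-s_i\cos\theta_{ij}$ at almost every time at which $e_{ij}>0$.
\end{lemma}

\begin{proof}
At almost every time at which $e_{ij}>0$, differentiating the distance gives
\[
\dot e_{ij}=-s_i\cos\theta_{ij}-s_j\cos\theta_{ji},
\]
and by (a) neither term is positive. Where $e_{ij}=0$ it is at its minimum, so its derivative vanishes if it exists. Thus the Lipschitz function $e_{ij}$ has a non-positive derivative almost everywhere.
\end{proof}

\subsection{Proof of Convergence}

Let $D=\max_{i,j}d_{ij}(0)$ be the initial diameter, and set
\[
\gamma=\frac{\pi}{3n},\qquad
\tau=\min\Bigl\{1,\frac{\delta}{2n}\Bigr\},\qquad
h=\frac{\tau}{n}.
\]
Concavity of the sine on $[0,\pi/6]$ gives $\sin\gamma\ge 3\gamma/\pi=1/n$.

\begin{theorem}\label{thm:main}
Let $n\ge2$ agents move according to \eqref{eq:law}, with $\delta>0$, from any initial positions. Let $T$ be the first integer time at which some agent has all the others within distance $\delta$. Then
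\begin{equation}\label{eq:bound}
E[T]\le 3n\Bigl\lceil\frac Dh\Bigr\rceil
=3n\Bigl\lceil D\max\Bigl\{n,\frac{2n^2}{\delta}\Bigr\}\Bigr\rceil ,
\end{equation}
and from time $T$ on the swarm stays in the closed disc of radius $\delta$ centered at that agent. The same bound holds for the first integer time $T'$ at which the swarm lies in some open disc of radius $\delta$.
\end{theorem}

We include the last sentence because \cite{bdmb} defines gathering with a strict inequality. The proof uses two lemmas: good headings are frequent, and each good heading makes progress.

\subsubsection{Preliminaries}

Call agent $i$ \emph{well aimed} in interval $k$ if
\[
\theta_{ij}(k)\le\frac\pi2-2\gamma\qquad\text{for every $j$ with $p_j(k)\ne p_i(k)$.}
\]

\begin{lemma}\label{lem:count}
Given the history up to time $k$, the expected number of agents that are well aimed in interval $k$ is at least $1/3$.
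\end{lemma}

\begin{proof}
If all positions coincide, every agent is well aimed. Otherwise their convex hull has at most $n$ corners, whose exterior angles add up to $2\pi$. (A segment has two corners, each of exterior angle $\pi$.) Seen from a corner of exterior angle $\beta$, the hull lies within an angle $\pi/2-\beta/2$ of the inner bisector. An agent at this corner is therefore well aimed if its heading is within $\beta/2-2\gamma$ of the bisector. This has probability at least $(\beta-4\gamma)/(2\pi)$, trivially so if $\beta<4\gamma$. The sum over the corners is at least $(2\pi-4n\gamma)/(2\pi)=1/3$.
\end{proof}

\subsubsection{The Decrease of Distances}

\begin{lemma}\label{lem:progress}
If agent $i$ is well aimed in interval $k$, then $e_{ij}(k+1)\le(e_{ij}(k)-h)_+$ for every $j$.
\end{lemma}

\begin{proof}
Take $t\in[k,k+\tau)$ and any $j$ with $d_{ij}(t)\ge\delta$. Put $z=p_j(k)-p_i(k)$ and $w=p_j(t)-p_i(t)$. Speeds are at most $1$, so
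\[
\|z-w\|\le2\tau\le\delta/n\le\|w\|\sin\gamma .
\]
The disc with center $w$ and radius $\|w\|\sin\gamma$ misses the origin, and is seen from it under the half-angle $\gamma$. Hence $z\ne0$, and the angle between $z$ and $w$ is at most $\gamma$. As agent $i$ is well aimed, we have shown that
\begin{equation}\label{eq:bearing}
\theta_{ij}(t)\le\frac\pi2-\gamma\qquad\text{whenever $t\in[k,k+\tau)$ and $d_{ij}(t)\ge\delta$.}
\end{equation}
By (b), it follows that $s_i=1$ almost everywhere on $[k,k+\tau)$.

Now fix $j$. If $e_{ij}(k+1)=0$ there is nothing to prove. Otherwise $e_{ij}>0$ throughout the interval, by monotonicity. Lemma~\ref{lem:monotone} and \eqref{eq:bearing} then give $\dot e_{ij}\le-\sin\gamma\le-1/n$ almost everywhere on $[k,k+\tau)$, so $e_{ij}$ falls by at least $\tau/n=h$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $N=\lceil D/h\rceil$. Every excess is initially at most $Nh$. By Lemmas~\ref{lem:monotone} and~\ref{lem:progress}, once agent $i$ has been well aimed in $N$ intervals, all its excesses $e_{ij}$ are zero. So each agent is well aimed in at most $N$ of the intervals $k<T$.

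Let $X_k$ be the number of agents that are well aimed in interval $k$. The event $\{T>k\}$ is determined by the history up to time $k$, so Lemma~\ref{lem:count} gives
\begin{equation}\label{eq:wald}
nN\ \ge\ E\Bigl[\sum_{k<T}X_k\Bigr]
=\sum_{k\ge0}E\bigl[X_k\mathbf 1_{\{T>k\}}\bigr]
\ \ge\ \frac13\sum_{k\ge0}\Pr(T>k)=\frac13E[T].
\end{equation}
This is \eqref{eq:bound}. An excess that is zero stays zero by Lemma~\ref{lem:monotone}, so the swarm never leaves the disc.

For the open disc, suppose that all excesses of agent $i$ are zero at time $k$ and that it is well aimed in interval $k$. Then at time $k$ every agent is either at $p_i$, or strictly in front of it and within distance $\delta$. For small $\varepsilon>0$ they are all at distance less than $\delta$ from $p_i+\varepsilon u_i$, and so $T'\le k$. Thus each agent is well aimed in at most $N$ of the intervals $k<T'$, and \eqref{eq:wald} applies to $T'$ as well.
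\end{proof}

\subsection{Comparison with the Earlier Bound}

Inequality (27) in the 2020 arXiv version of \cite{bdmb} bounds the expected gathering time by
\[
B=8n\Bigl\lceil\frac{n(n-1)D}{2S}\Bigr\rceil,\qquad
S=\delta-\sqrt{\delta^2+\sigma^2-2\delta\sigma\sin\tfrac{\pi}{2n}},\qquad
\sigma=\min\bigl\{1,\delta\tan\tfrac{\pi}{4n}\bigr\}.
\]
Appendix~\ref{app} checks that, for all $n\ge2$, $\delta>0$ and $D\ge0$,
\begin{equation}\label{eq:compare}
B\ge3n\Bigl\lceil\frac Dh\Bigr\rceil
\qquad\text{and}\qquad
B\ge\frac8\pi\,n^4(n-1)\frac D\delta .
\end{equation}
Theorem~\ref{thm:main} therefore implies this explicit estimate too. The discussion of simulations in that version describes $B$ as $O(n^3)$, but this leaves out the dependence of $S$ on $n$.

\section{Conclusion}

For continuous sensing and motion with a blind zone of radius $\delta>0$, gathering follows from two facts. On average at least one third of an agent is well aimed in each interval, and an agent that has been well aimed $\lceil D/h\rceil$ times has the whole swarm within distance $\delta$. The argument never uses independence between the headings of different agents. It needs only that each heading is uniform given the past.

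We do not claim that \eqref{eq:bound} is sharp. The simulations in \cite{bdmb}, with random initial positions, show roughly linear growth in $n$. The argument also does not extend to unit jumps, for which Lemma~\ref{lem:monotone} fails.

\appendix
\section{Proof of \eqref{eq:compare}}\label{app}

This computation serves only to compare the two bounds. The radicand in $S$ is at least $(\delta-\sigma\sin\frac{\pi}{2n})^2$, so $S\le\sigma\sin\frac{\pi}{2n}\le\frac{\pi\sigma}{2n}$. Convexity of the tangent on $[0,\pi/4]$ gives $\tan\frac{\pi}{4n}\le\frac1n$, hence $\sigma\le2\tau$ and
\[
S\le\pi h\le\frac{\pi\delta}{2n^2}.
\]
This yields the second inequality in \eqref{eq:compare}.

For the first it suffices to show that $S\le n(n-1)h$, because then
\[
B\ge8n\Bigl\lceil\frac{D}{2h}\Bigr\rceil\ge4n\Bigl\lceil\frac Dh\Bigr\rceil .
\]
For $n\ge3$ this follows from $S\le\pi h$. For $n=2$ we need $S\le\min\{1,\delta/4\}$. We already have $S\le\sigma\le1$. With $x=\sigma/\delta\le\tan\frac\pi8=\sqrt2-1$, the radicand is
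\[
\delta^2\bigl(1+x^2-\sqrt2\,x\bigr)\ge(2-\sqrt2)\,\delta^2>(3\delta/4)^2,
\]
and so $S<\delta/4$. \qed

\end{document}
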